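# Learning to Win Locally Finite Terminal Games after Linearly Many Losses: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a one-paragraph proof of the linear loss bound of Böhme, Göring, Tuza and Unger: in a locally finite terminal game, a player who has a winning or drawing strategy can play by trial and error, with linear-size memory, so that the number of plays lost is at most the number of moves he or she owns. On acyclic graphs, a player with a winning strategy wins all other plays. On graphs with cycles, the winning rule in the 2006 manuscript of that paper can fail. We give two short repairs, both with linear-size memory and the same bound on losses. One observes only the player's own positions and the results, and allows a bounded, possibly exponential, number of draws. The other observes entire plays, and the number of plays it fails to win is at most the number of edges.

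## 1 Introduction

Trial and error is one of the oldest methods for teaching a game to a machine. Michie's matchbox machine [6] learnt noughts and crosses in this way, and Gardner's hexapawn machine [3] simply discards its last move after each defeat. Böhme, Göring, Tuza and Unger [1] studied such rules for any number of players on arbitrary locally finite game graphs. Their main result says that a winning or drawing strategy, if there is one, can be learnt with linear-size memory and a linear number of lost plays, whatever the other players do.

The argument in [1] first characterizes winning and drawing positions by a hierarchy of forcing sets (Proposition 3.1 and Corollary 3.2). It then treats winning and drawing by two separate minimal-counterexample arguments (Propositions 4.5 and 4.7), which lead to the linear bounds (Theorems 4.6 and 4.8).

Here we fix one good strategy and look at the last moment at which a lost play is inside the region of that strategy. This gives Theorem 4.1, which covers winning and drawing positions together. Its proof needs no forcing sets, no determinacy, and no strategy that is good at all positions simultaneously. The drawing theorem of [1] follows exactly as stated, and the winning theorem follows for acyclic games.

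For games with cycles, [1, Theorem 4.6] is false as stated. We exhibit a game with six positions in which its rule loses forever from a winning position. Moreover, that theorem bounds the plays *not won* by the number of the learner's *own* moves, and no deterministic rule that starts out knowing only those moves can meet this bound (Proposition 4.5). The main result nevertheless holds in all locally finite games once the rule is changed. Theorem 4.3 keeps the bound on plays lost, uses only the learner's own part of each play and its result, and wins all but boundedly many plays. Theorem 4.4 observes entire plays and makes even the number of plays not won linear in the number of edges.

**Conventions.** Paths and cycles are directed, and a loop counts as a cycle. References to statements of [1], including the counterexample, concern the manuscript dated 19 September 2006; we have not compared it with the full journal text. No result of [1] is used in the proofs.

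## 2 Terminal games

We use the model of [1]. A *terminal game* is played on a directed graph $G$ whose vertices are called *positions*. The set of successors of $y$ is $N(y)$, and $T$ is the set of *terminal* positions, those without successors. Every other position is owned by exactly one player. Player $p$ owns the set $X_p$ and has a target set $W_p\subseteq T$.

Let $R(x)$ be the set of positions reachable from $x$, including $x$. All games in this paper are *locally finite*, meaning that every $R(x)$ is finite. Put
$$M_p(x)=\sum_{y\in R(x)\cap X_p}|N(y)|,\qquad E(x)=\sum_{y\in R(x)}|N(y)|.$$

A *strategy* of $p$ selects a successor of each position in $X_p$. A *play* consists of an initial position $x_0$ and a strategy for every player. Writing $s(y)$ for the successor selected at $y$, its *trace* is the sequence $x_0,s(x_0),s(s(x_0)),\dots$, stopped at the first terminal or repeated position. A repetition makes the play a *draw*. Otherwise $p$ *wins* if the trace ends in $W_p$ and *loses* if it does not. A play *passes through* the positions of its trace.

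From now on $p$ is the learner, and "won" and "lost" refer to $p$.

## 3 Winning and drawing positions

A strategy $f$ of $p$ is *winning at* $x$ if all plays through $x$ in which $p$ uses $f$ are won. It is *drawing at* $x$ if none of them is lost. We then call $x$ a *winning* or a *drawing position*, respectively. Thus every winning position is also a drawing position.

Obtain $G_f$ from $G$ by keeping, at each $y\in X_p$, only the edge to $f(y)$. The *region* of $f$ at $x$ is the set $Y\subseteq R(x)$ of positions reachable from $x$ in $G_f$. By construction, an edge $yz$ of $G$ can leave $Y$ only if $y\in X_p$ and $z\ne f(y)$.

**Proposition 3.1** *Let $f$ be drawing at $x$, with region $Y$.*

*(a) Every terminal position in $Y$ belongs to $W_p$.*

*(b) If $f$ is winning at $x$, then $G_f$ has no cycle in $Y$.*

**Proof.** A shortest path in $G_f$ from $x$ to a given terminal position is the trace of a play in which $p$ uses $f$, and this gives (a). A shortest path in $G_f$ from $x$ to a cycle of $G_f$, followed by one turn around the cycle, is also such a trace. That play is a draw, which gives (b). □

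## 4 Learning not to lose and learning to win

### 4.1 Learning rules

Consider any sequence of plays. The initial positions and the strategies of the other players may change arbitrarily from play to play.

The two linear rules of [1] store each $N(y)$, $y\in X_p$, as a list with a pointer to the move in use. Initially all pointers are at the heads of their lists. After a lost play, the rule LLP (Latest Losing Position) finds the last position of $p$ on the trace whose pointer is not at the end of its list. If there is one, it advances that pointer by one step. The rule LNWP (Latest Non-Winning Position) does the same after every play that is not won.

The order of the lists turns out to be irrelevant, so we work with the following more general rule. It is a variant of Gardner's [3] and of the matchbox description in [1, Section 5].

**Deletion algorithm.** At every $y\in X_p$ keep a set $C(y)$ of *candidates*, initially $N(y)$. In each play use a candidate at every position, chosen in any manner. After a lost play, find the last position of $p$ on the trace that has at least two candidates. If there is one, delete the candidate just used there.

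### 4.2 The number of plays lost

**Theorem 4.1** *Let $p$ apply the deletion algorithm, and let $x$ be a drawing position. Then every lost play through $x$ causes a deletion at a position of $R(x)$. Consequently, the number of these plays is at most*
$$\sum_{y\in R(x)\cap X_p}\bigl(|N(y)|-1\bigr).$$
*This is at most $M_p(x)$, and less than $M_p(x)$ if $x\in X_p$.*

**Proof.** Fix a drawing strategy $f$ at $x$, with region $Y$. We show that at all times
$$f(y)\in C(y)\quad\text{for every } y\in Y\cap X_p. \tag{$*$}$$
This holds initially, and only a lost play that meets $Y$ could affect it. Such a play ends outside $Y$ by Proposition 3.1(a). Let $y$ be its last position in $Y$. The move from $y$ leaves $Y$, so $y\in X_p$ and $s(y)\neq f(y)$. Thus $y$ has two distinct candidates, $s(y)$ and $f(y)$. A deletion therefore takes place, either at $y$, where it removes $s(y)$, or at a later position, which is outside $Y$. In both cases $(*)$ is preserved, and the deletion is made in $R(y)\subseteq R(x)$. Since $x\in Y$ and no position ever loses its last candidate, the theorem follows. □

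**Corollary 4.2** *Let $p$ apply LLP.*

*(a) If $x\in X_p$ is a drawing position, then fewer than $M_p(x)$ plays through $x$ are lost.*

*(b) If a play is lost while all pointers on its trace are at the ends of their lists, then it passes through no drawing position.*

*If no play of the sequence is a draw, in particular if $G$ is acyclic, the same holds for LNWP, with "winning" for "drawing" and "not won" for "lost".*

**Proof.** LLP is the deletion algorithm in which $C(y)$ is the part of the list from the pointer onwards and the first candidate is always used. In the situation of (b) no deletion is possible. In the absence of draws, LNWP coincides with LLP and "not won" means "lost". □

This proves [1, Theorem 4.8] in full, and [1, Theorem 4.6] in the absence of draws.

The restriction on LNWP cannot be dropped. Let $p$ own $a,b,c$, let a second player $q$ own $o$, and let $w,l$ be terminal with $W_p=\{w\}$. The lists, in order, are as follows.

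| $y$ | $o$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|
| $N(y)$ | $a,\ c$ | $b$ | $c,\ w$ | $a,\ l$ |

The strategy $c\to a\to b\to w$ is winning at each of $o,a,b,c$. Let all plays start at $o$, and let $p$ apply LNWP. In the first play $q$ moves to $a$, producing the drawn trace $o,a,b,c,a$. The pointer at $a$ cannot advance, so the pointer at $c$ advances to $l$. In every later play $q$ moves to $c$. The trace is then $o,c,l$, the play is lost, and no pointer moves.

Both parts of [1, Theorem 4.6] therefore fail at $x=c$. The proof of [1, Proposition 4.5(a)] expects a wrong move later on the trace than the updated position. In a drawn play the wrong move may come earlier, as it does here at $b$.

### 4.3 Learning to win in games with cycles

Theorem 4.1 leaves the choice among the candidates free, and we use this freedom to limit the draws. The first method borrows the cyclic updating of the rule LNWT (Latest Non-Winning Trace), and the pigeonhole idea of its analysis, from [1, Section 4.2].

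**Rotation algorithm.** Apply the deletion algorithm, keeping each $C(y)$ as a queue and always using its head. After a draw, move the head to the back, once at each position of $p$ on the trace.

This rule observes only the result of a play and the subsequence of its trace in $X_p$.

**Theorem 4.3** *Let $p$ apply the rotation algorithm, and let $x$ be a winning position. Put $n=|R(x)|$, and let $d\ge1$ be an integer with $|N(y)|\le d$ for all $y\in R(x)$. Of the plays through $x$, at most $M_p(x)$ are lost, fewer than $d^{\,n}$ are draws, and all others are won.*

**Proof.** The losses are bounded by Theorem 4.1. Let $f$ be winning at $x$, with region $Y$, so that $(*)$ holds.

If $dk$ draws pass through $y\in Y$, where $k\geq1$, then $k$ of them pass through one and the same successor of $y$ in $G_f$. For $y\notin X_p$ this is the pigeonhole principle. For $y\in X_p$, the move $f(y)$ stays in the queue by $(*)$, so it is used in at least one of any $d$ consecutive draws through $y$. Hence $d^{\,n}$ draws through $x$ would yield a walk of $n$ edges from $x$ in $G_f$. This walk would repeat a position, contrary to Proposition 3.1(b). □

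A learner who sees entire traces can make the number of draws linear too. The method is the usual backward marking of winning positions, applied on the assumption that an edge is good until it has occurred in a play that was not won. Such optimism is familiar from reinforcement learning and real-time search [2, 4].

**Marking algorithm.** Apply the deletion algorithm, and record the set $H$ of all edges traversed in plays not won so far. Before each play, erase all marks and mark non-terminal positions in rounds. Call an edge $yz$ *open* in a round if $yz\notin H$ or $z$ was marked in an earlier round. In each round, mark every unmarked non-terminal position $y$ for which one of the following holds.

- $y\in X_p$ and some edge $yz$ with $z\in C(y)$ is open. One such $z$ becomes the move of $p$ at $y$.
- $y\notin X_p$ and all edges leaving $y$ are open.

Stop when a round marks nothing, and use arbitrary candidates at unmarked positions. The process does stop: after the first round, every unmarked non-terminal position is the tail of an edge in the finite set $H$.

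**Theorem 4.4** *Let $p$ apply the marking algorithm, and let $x$ be a winning position. Of the plays through $x$, at most $M_p(x)$ are lost, and at most $E(x)$ are not won.*

**Proof.** The losses are again bounded by Theorem 4.1. We may assume $x\notin T$. Let $f$ be winning at $x$, with region $Y$.

First, $x$ is marked before every play. Otherwise, since $G_f$ is acyclic on the finite set $Y$, there is an unmarked non-terminal $y\in Y$ all of whose successors in $G_f$ are marked or terminal. The terminal ones lie in $W_p$, and no edge of $H$ enters $W_p$. Hence all edges of $G_f$ leaving $y$ are open in the final round. In view of $(*)$, that round would have marked $y$, a contradiction.

Now consider a play through $x$ that is not won. Among the positions $x,s(x),s(s(x)),\dots$, choose a marked one, $y$, from the earliest possible round. The edge from $y$ to $s(y)$ was open in that round, and $s(y)$ had not been marked earlier. So this edge was not in $H$, and it enters $H$ after the play. Its tail lies in $R(x)$, and there are only $E(x)$ such edges. □

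### 4.4 A lower bound for draws

The following proposition is not needed for the results above. It shows that the bound of [1, Theorem 4.6] cannot be rescued by another rule, and that a learner who sees only its own positions cannot match Theorem 4.4.

Call a deterministic rule *uninformed* if the strategy it selects depends only on the lists $N(y)$, $y\in X_p$, and on the traces and results of earlier plays. Its memory is unrestricted.

**Proposition 4.5** *For every uninformed rule and every integer $r\ge2$, there is a finite two-player game with a winning position $x\in X_p$ such that $M_p(x)=2r^2+1$ and the opponent can force at least $r^3/2$ draws starting at $x$. If the rule sees only the subsequence in $X_p$ of each trace, together with the result, then the game can be chosen to have $O(r^2)$ edges.*

**Proof.** Let $t,j,e$ range over $\{1,\dots,r\}$. Player $p$ owns $x,v_t,u_j$, the opponent $q$ owns $o,a_{tj},b_{je}$, and $T=W_p=\{w\}$. For all $t,j,e$ include the edges
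$$x\to o\to v_t\to a_{tj}\to u_j\to b_{je}\to w .$$
The remaining edges belong to $q$. They depend on pairs $(j_1,e_1),\dots,(j_r,e_r)$ with distinct $j_t$, to be chosen below. With $J_t=\{j_1,\dots,j_{t-1}\}$, they are
$$a_{tj}\to v_t\quad\text{if } j\in J_t,\qquad\qquad b_{je}\to v_t\quad\text{if } j\notin J_t \text{ and } (j,e)\ne(j_t,e_t).$$
We have $M_p(x)=2r^2+1$. By moving from $v_t$ to $a_{tj_t}$ and from $u_{j_t}$ to $b_{j_te_t}$, player $p$ forces the play from $v_t$ to reach $w$ or some $v_{t'}$ with $t'<t$. Hence $x$ is winning.

We choose the pairs while running the rule, in stages $t=1,\dots,r$. Stage $t$ consists of $r(r-t+1)-1$ plays. In each, $q$ moves from $o$ to $v_t$, and $p$ selects some $a_{tj}$. If $j\in J_t$, then $q$ returns to $v_t$ at once. Otherwise $q$ moves to $u_j$ and returns to $v_t$ from the position $b_{je}$ selected by $p$. There are $r(r-t+1)$ positions $b_{je}$ with $j\notin J_t$, so one of them is not visited during the stage. Take its indices as $(j_t,e_t)$.

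All these plays are legal in the resulting game, and the rule, being uninformed, behaves there exactly as it did in the construction. The plays are draws, and their number is $r^2(r+1)/2-r\ge r^3/2$.

For the last assertion, note that each $N(b_{je})$ has the form $\{w,v_1,\dots,v_k\}$ with $0\le k\le r$. Replace it by $\{c_k\}$, where $c_0=w$ and $c_1,\dots,c_r$ are new positions of $q$ with $N(c_i)=\{v_i,c_{i-1}\}$. The position $x$ remains winning, and $q$ can produce the same draws with the same subsequences in $X_p$. The new game has $O(r^2)$ edges. □

## 5 Comments

(a) *Memory.* For a finite game we count, as in [1], one cell per stored position. The deletion and rotation algorithms store the candidates and the learner's positions on the current trace, which takes $O\bigl(\sum_{y\in X_p}|N(y)|\bigr)$ cells. The marking algorithm also stores $H$ and the marks, so its memory is linear in the number of edges. In an infinite game, plays starting at $x$ involve only the finite subgame on $R(x)$.

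(b) *One rule for both aims.* Theorem 4.1 applies to the rotation and marking algorithms at every drawing position. The learner therefore need not know whether a win is possible, and need not switch from a winning phase to a drawing phase.

(c) *Rules that remember only the last play.* Unlike LLP, the two repaired rules keep information beyond the previous strategy and trace, so they are not 1-learning rules in the narrow sense of [1]. The rule LNWT is one. It deletes nothing, and rotates along the trace after every play not won. For it, $(*)$ is trivial, and the count in the proof of Theorem 4.3 applies to plays not won, since by Proposition 3.1(a) these contain no terminal position of $Y$. This gives fewer than $d^{\,n}$ such plays through a winning position, and so recovers [1, Theorem 4.3].

(d) *Related ideas.* The region $Y$ is an instance of the standard notion of a winning set, or trap, in a safety game; see, e.g., [7]. Charging each failure to a discarded edge is the count used in [1], and it resembles the analysis of local fixed-point algorithms such as that of Liu and Smolka [5]. The simplification lies in maintaining $(*)$ for a single strategy and examining the last exit from its region.
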